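\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{ex}{Example}
\theoremstyle{remark}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Leb}{Leb}

\title{Uniform Consistency in Nonparametric Mixture Models\\ via Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Aragam and Yang that a mixture of nonparametric regressions, whose unknown error density is a Gaussian convolution, admits uniformly consistent estimators. Their assumptions place the model inside a compact set on which it is still identifiable, so a single minimum distance fit to the empirical characteristic function is enough. The proof needs no density estimation, deconvolution inequality or clustering, and uses only textbook analysis. It also removes one of their assumptions, does not require the point of separation to be known, and controls the regression functions in the supremum norm. The same argument proves their theorem on mixtures without covariates, and extends to an unknown Gaussian scale and an unknown design.
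\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section{Introduction}\label{sec:intro}

Mixture models describe data pooled from several groups whose labels have not been recorded. When the groups are modeled nonparametrically, there are three increasingly demanding questions: whether the law of the data determines the components, whether the components can be estimated consistently, and whether one sample size gives a prescribed accuracy throughout the model. This paper concerns the last property, \emph{uniform} consistency.

Our main object is the mixed regression model, in which a pair $(X,Y)$ has density
\begin{align}\label{eq:model}
p_X(x)\sum_{k=1}^K\lambda_k f(y-m_k(x)),\qquad (x,y)\in[a,b]\times\R,\qquad f=\varphi_\sigma*G .
\end{align}
Here $\varphi_\sigma$ is the $\mathcal N(0,\sigma^2)$ density. The unknowns are the weights $\lambda_k$, the regression functions $m_k$, which may cross, and the compactly supported probability measure $G$. The main theorem of \citet[Theorem~4.1]{AY} gives conditions under which all of these can be estimated uniformly consistently. Its proof builds an estimator in several stages and carries an explicit error bound through each of them.

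We show that these bounds can be dispensed with. A continuous injection of a compact space has a uniformly continuous inverse, so it is enough to prove \emph{exact} identifiability on a compact set containing the model. The uniformity assumptions of Aragam and Yang are what allow identifiability to survive the passage to such a set.

\paragraph*{Contributions}
\begin{enumerate}
\item \emph{Mixed regression} (Section~\ref{sec:reg}): We prove their main theorem, without its lower bound on the Fourier transform of $G$, without knowledge of the point at which the curves are separated, and with the supremum norm in place of the $L^1$ norm for the curves. The whole proof is Appendices~\ref{app:ident} and~\ref{app:reg}.
\item \emph{Vanilla nonparametric mixtures} (Section~\ref{sec:mix}): We obtain their second theorem by the same argument. In our treatment the regression theorem does not depend on it.
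\item \emph{Generalizations} (Section~\ref{sec:gen}): We give one estimator, depending only on $K$ and $[a,b]$, that is uniformly consistent over each of the regression families they consider.
\end{enumerate}

\paragraph*{Overview}
The proof has three steps.
\begin{enumerate}
\item Two parameters that give the same law are equal, provided that the curves of one of them meet only on a null set (Theorem~\ref{thm:ident}).
\item Once their constants are fixed, the assumptions define a compact set (Lemma~\ref{lem:compact}).
\item The empirical characteristic function has mean squared error at most $1/n$ under every law. By the first two steps, a parameter that fits it well is close to the truth.
\end{enumerate}
Section~\ref{sec:review} describes earlier work and the ideas we borrow, and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:reg}--\ref{sec:gen} give the estimators and results, and Section~\ref{sec:disc} discusses the limits of the method. Proofs are collected in Appendix~\ref{app}.

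\medskip
\noindent\textbf{Notation.}
We write $\F\nu(t)=\int e^{itu}\,d\nu(u)$ for a finite measure or a density $\nu$, $\delta_u$ for the unit mass at $u$, $\Leb$ for Lebesgue measure on $[a,b]$, $\|\cdot\|_1$ for the norm of $L^1(\R)$, and $\|\cdot\|_\infty$ for the supremum norm on $[a,b]$. For a measure $G$ and functions $m=(m_1,\dots,m_K)$, put
\[
D(G)=\diam(\supp G),\qquad \Delta_m(x)=\min_{j\ne k}|m_j(x)-m_k(x)| .
\]
Conditions involving a pair $j\neq k$ are void when $K=1$.

\section{Review of previous work}\label{sec:review}

\paragraph*{Nonparametric regression functions}
\citet{HLW} treat Gaussian errors and curves that cross transversally, and \citet{KL} obtain nonparametric identification from variation in the covariates. For \eqref{eq:model}, the only earlier proof of uniform consistency that we know is that of \citet{AY}, whose arXiv numbering we use. It starts from a kernel estimate of the conditional density. At the point of separation, this estimate is projected onto finite Gaussian mixtures, and the resulting mixing measure is smoothed, thresholded and clustered. A second minimization at each $x$ then locates the curves. The analysis rests on kernel estimation bounds, an approximation theorem for Gaussian mixtures, and Wasserstein deconvolution inequalities in the style of \citet{Nguyen}. None of these is used here.

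\paragraph*{Vanilla nonparametric mixtures}
\citet{ADXR} prove identifiability and pointwise consistency for well-separated components. For two Gaussian convolutions with well-separated mixing supports, \citet{AT} show that learning the components to accuracy $\varepsilon$ takes $(1/\varepsilon)^{\Theta(\log\log(1/\varepsilon))}$ samples. Neither result involves regression functions.

\paragraph*{Minimum distance estimation}
The general principle we use is classical. Minimum distance estimation of identified parameters is due to \citet{Wolfowitz}, and was applied to mixing distributions by \citet{DK}. The relation between uniform consistency and uniform continuity of the parameter, as a function of the law, is studied by \citet{LS} and \citet{Yatracos}. Our criterion is the integrated squared error of \citet{Heathcote}; \citet{GR} use a related criterion for translation mixtures with unknown noise.

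The plan of our identifiability proof comes from \citet[Proposition~3.4, Theorems~3.1 and~6.6]{AY}: compare diameters and match supports at a point of separation, then label the curves by their weights. We give a condensed proof of the stronger statement that we need. Our contribution is to show that this qualitative argument extends to a compact enlargement of the model, and therefore replaces their quantitative analysis.

\section{Model assumptions and identifiability}\label{sec:model}

\subsection{Model assumptions}

As in \citet[Section~4]{AY}, we fix $K$, the scale $\sigma>0$, and a density $p_X$ bounded away from zero on $[a,b]$. We do not need $p_X$ to be smooth. Let $\mathcal R$ be the set of triples $\vt=(G,\lambda,m)$ such that
\begin{itemize}
\item[(M1)] $G$ is a compactly supported probability measure with mean zero, and each $m_k$ is continuous on $[a,b]$;
\item[(M2)] $0<\lambda_1<\dots<\lambda_K$ and $\sum_k\lambda_k=1$;
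\item[(M3)] $\Delta_m(x_0)>2D(G)$ for some $x_0\in[a,b]$, called a \emph{point of separation}.
\end{itemize}
Listing the distinct weights in increasing order only fixes the labels, as in Remark~4.6 of their paper. With $f=\varphi_\sigma*G$ and $\wt f=\varphi_\sigma*\wt G$, our loss is
\[
\rho(\vt,\wt\vt)=\max\Big\{\|f-\wt f\|_1,\ \max_k|\lambda_k-\wt\lambda_k|,\ \max_k\|m_k-\wt m_k\|_\infty\Big\}.
\]
It is a metric on $\mathcal R$, since $\F f(t)=e^{-\sigma^2t^2/2}\F G(t)$ determines $G$. The characteristic function of $(X,Y)$ under \eqref{eq:model} is
\begin{align}\label{eq:psi}
\psi_\vt(s,t)=\int_a^b e^{isx}\,\F f(t)\,\F V_x(t)\,p_X(x)\,dx,\qquad V_x=\sum_{k=1}^K\lambda_k\delta_{m_k(x)} .
\end{align}

\subsection{Identifiability}

\begin{thm}\label{thm:ident}
Let $\vt,\wt\vt\in\mathcal R$, and suppose that $\Delta_m>0$ almost everywhere. If $\psi_\vt=\psi_{\wt\vt}$, then $\vt=\wt\vt$.
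\end{thm}

Aragam and Yang assume that the curves of both parameters meet only countably often. That property is not preserved by uniform limits, which is why we allow a null set. Since nothing is assumed about the intersections of $\wt m$, our estimator will not need to control its own. The proof uses the following observation.

\begin{lemma}\label{lem:match}
Let $\nu_1,\dots,\nu_K$ and $\wt\nu_1,\dots,\wt\nu_K$ be nonzero finite positive measures on $\R$ with the same sum, and with compact supports $S_k$ and $\wt S_k$. If $\dist(S_j,S_k)>\max_\ell\diam\wt S_\ell$ for all $j\ne k$, then the two lists agree up to order.
\end{lemma}

\section{Uniformly consistent estimation of mixed regression}\label{sec:reg}

We observe $n$ independent pairs $(X_j,Y_j)$ with density \eqref{eq:model}. The parameter lies in a family $\mathcal U\subset\mathcal R$ satisfying the following conditions, which are numbered to match \citet{AY}.
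\begin{itemize}
\item[(C1)] $D(G)$, the norms $\|m_k\|_\infty$ and the Lipschitz constants of the $m_k$ are bounded over $\mathcal U$.
\item[(C2)] $\inf_{\mathcal U}\min_k\lambda_k>0$ and $\inf_{\mathcal U}\min_{j\ne k}|\lambda_j-\lambda_k|>0$.
\item[(C3)] $\inf_{\mathcal U}\,[\max_x\Delta_m(x)-2D(G)]>0$.
\item[(C5)] $\omega(r):=\sup_{\mathcal U}\Leb\{\Delta_m\le r\}\to0$ as $r\downarrow0$.
\end{itemize}

\begin{thm}\label{thm:main}
If $\mathcal U$ satisfies \textup{(C1)--(C3)} and \textup{(C5)}, then the estimator $\wh\vt_n$ defined in \eqref{eq:est} is uniformly consistent over $\mathcal U$. In fact, for each $\varepsilon>0$ there is $C<\infty$ such that
\[
\sup_{\vt\in\mathcal U}\pr_\vt\big(\rho(\wh\vt_n,\vt)>\varepsilon\big)\le \frac{C}{\sqrt n}\qquad\text{for all }n .
\]
\end{thm}

\begin{remark}
This contains Theorem~4.1 of \citet{AY}. Their (C1) bounds the derivatives of the $m_k$, and hence the Lipschitz constants. Their (C3) has $\Delta_m(x_0)$, for one known $x_0$, in place of the maximum. They assume in addition that intersections are countable and that
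\begin{itemize}
\item[(C4)] $\inf_{\mathcal U}|\F G(t)|>0$ for every $t\in\R$.
\end{itemize}
Their loss is $\rho$ with $\|m_k-\wt m_k\|_\infty$ replaced by $\|m_k-\wt m_k\|_{L^1[a,b]}\le(b-a)\|m_k-\wt m_k\|_\infty$.
\end{remark}

\subsection{Construction of estimator}

For $B\ge1$, let $\Theta_B$ consist of those $\vt\in\mathcal R$ for which
\begin{itemize}
\item[(i)] $\supp G\subset[-B,B]$, and each $m_k$ is $B$-Lipschitz with $\|m_k\|_\infty\le B$;
\item[(ii)] $\lambda_k-\lambda_{k-1}\ge1/B$ for $1\le k\le K$, where $\lambda_0=0$;
\item[(iii)] $\max_x\Delta_m(x)\ge2D(G)+1/B$.
\end{itemize}
Let $\Theta_{B,\omega}$ be the subset on which also
\begin{itemize}
\item[(iv)] $\Leb\{\Delta_m<r\}\le\omega(r)$ for every $r>0$.
\end{itemize}
A measure $G$ with mean zero is supported in $[-D(G),D(G)]$. Our conditions therefore give $\mathcal U\subset\Theta_{B,\omega}$ for some $B$, which we fix. Let $\|\cdot\|$ be the norm of $L^2(\gamma)$, where $\gamma$ is the standard Gaussian measure on $\R^2$.

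\begin{lemma}\label{lem:compact}
The sets $\Theta_B$ and $\Theta_{B,\omega}$ are compact in the metric $\rho$, and the map $\vt\mapsto\psi_\vt\in L^2(\gamma)$ is continuous.
\end{lemma}

By the lemma, there is a finite list $N_n\subset\Theta_B$ such that each $\vt\in\Theta_B$ satisfies $\|\psi_\vt-\psi_{\wt\vt}\|\le n^{-1/2}$ for some $\wt\vt\in N_n$. Our estimator is
\begin{align}\label{eq:est}
\wh\vt_n=(\wh G_n,\wh\lambda_n,\wh m_n)=\operatorname*{arg\,min}_{\wt\vt\in N_n}\|\psi_{\wt\vt}-\wh\psi_n\|,
\qquad \wh\psi_n(s,t)=\frac1n\sum_{j=1}^ne^{i(sX_j+tY_j)},
\end{align}
with $\wh f_n=\varphi_\sigma*\wh G_n$. Ties go to the earliest member of the list, so $\wh\vt_n$ is measurable.

\subsection{Discussion of conditions}

Condition (C4) is unnecessary because we divide by $\F G$ only near the origin, where it cannot vanish. Analyticity of $\F V_x$ does the rest.

Condition (C5) serves only to label the atoms of $V_x$ for limits of members of $\mathcal U$. It cannot simply be deleted, because two curves that merge may imitate a third.

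\begin{ex}
Take $[a,b]=[-1,1]$, $G=\delta_0$ and $\lambda=(\frac16,\frac13,\frac12)$. With $u(x)=x^3$ and $u_+=\max\{u,0\}$, let $\mathcal U$ consist of the models with curves
\[
m=(u,\ u_++c,\ -u)\qquad\text{or}\qquad \wt m=(-|u|,\ -u_++c,\ |u|),\qquad 0<c\le\tfrac12 .
\]
Each has finitely many intersections, and (C1)--(C4) hold with $x_0=-1$. At $c=0$ the two choices give the same $V_x$ for every $x$. Hence, for fixed $n$, the total variation distance between the two laws of the sample tends to zero as $c\downarrow0$. But $\|m_3-\wt m_3\|_{L^1[-1,1]}=\frac12$. So for every $n$ and every estimator of the third curve, the supremum over $\mathcal U$ of the probability of an $L^1$ error of at least $\frac14$ is at least $\frac12$.
\end{ex}

\section{Uniformly consistent estimation of mixture models}\label{sec:mix}

Now let $Y_1,\dots,Y_n$ be independent with density $\sum_k\lambda_kf_k(\cdot-\mu_k)$. Here $f_k=\varphi_\sigma*G_k$, and the $G_k$ are possibly different compactly supported probability measures with mean zero. Put $S_k=\mu_k+\supp G_k$, and let $\mathscr U$ be a family of parameters $(G_k,\lambda_k,\mu_k)_{k\le K}$ such that
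\begin{itemize}
\item[(D1)] $D(G_k)$ and $|\mu_k|$ are bounded over $\mathscr U$;\footnote{This is printed with $\mu_k$ in place of $|\mu_k|$ in \citet{AY}; their proof uses the two-sided bound.}
\item[(D2)] $\inf_{\mathscr U}\min_k\lambda_k>0$;
\item[(D3)] $\inf_{\mathscr U}\,[\min_{j\ne k}\dist(S_j,S_k)-\max_\ell D(G_\ell)]>0$.
\end{itemize}
The mean $\mu_k$ is within $D(G_k)/2$ of $\min S_k$ or of $\max S_k$, so
\begin{align}\label{eq:means}
|\mu_j-\mu_k|\ge\dist(S_j,S_k)-\max_\ell D(G_\ell)>0\qquad(j\ne k).
\end{align}
We may thus label the components so that $\mu_1<\dots<\mu_K$. This ordering supplies the permutation in Theorem~5.1 of \citet{AY}, which follows from the next result.

\begin{thm}\label{thm:mix}
Under \textup{(D1)--(D3)} there are estimators such that, for every $\varepsilon>0$,
\[
\sup_{\mathscr U}\pr\Big(\max_k\max\big\{\|\wh f_{n,k}-f_k\|_1,\ |\wh\lambda_{n,k}-\lambda_k|,\ |\wh\mu_{n,k}-\mu_k|\big\}>\varepsilon\Big)\longrightarrow0 .
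\]
\end{thm}

\section{Generalizations}\label{sec:gen}

The estimator \eqref{eq:est} uses $p_X$, $\sigma$ and $B$. None of them has to be known. Let $\mathcal Q_B$ be the set of probability measures $Q$ on $[a,b]$ with $Q\ge\Leb/B$. We add the law $Q$ of $X$ and the scale $\sigma$ to the parameter, and set
\[
\Theta_B^+=\mathcal Q_B\times[1/B,B]\times\Theta_B,\qquad
\Theta_{B,\omega}^+=\mathcal Q_B\times[1/B,B]\times\Theta_{B,\omega}.
\]
The formulas for $\rho$ and $\psi_\vt$ are unchanged, except that each error density uses its own scale and $dQ(x)$ replaces $p_X(x)\,dx$.

For each integer $B\ge1$, choose a finite list $N_{n,B}\subset\Theta_B^+$ whose characteristic functions form an $n^{-1/2}$-net for those of $\Theta_B^+$. Go through $N_{n,1},\dots,N_{n,n}$ in this order, and let $\wh\vt_n^+$ be the first member $\wt\vt$ that satisfies
\begin{align}\label{eq:fit}
\|\psi_{\wt\vt}-\wh\psi_n\|\le2n^{-1/4}.
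\end{align}
If there is none, return a fixed parameter. This is a form of the discrepancy principle of \citet{Morozov}, and it depends only on $K$ and $[a,b]$.

\begin{thm}\label{thm:adapt}
For every integer $B\ge1$, every function $\omega$ with $\omega(r)\to0$ as $r\downarrow0$, and every $\varepsilon>0$,
\[
\sup_{\vt\in\Theta_{B,\omega}^+}\pr_\vt\big(\rho(\wh\vt_n^+,\vt)>\varepsilon\big)\longrightarrow0 .
\]
\end{thm}

\section{Discussion}\label{sec:disc}

In both models, uniform consistency comes down to the fact that the hypotheses needed for identifiability persist under limits. The method has two limitations. First, it does not say how the constant $C$ in Theorem~\ref{thm:main} depends on $\varepsilon$. The theorems of \citet{AY} specify no rate either, but rates can be extracted from their longer proofs. Second, \eqref{eq:est} searches a large net, and we make no claim about computational efficiency. It would be interesting to have sharp rates for mixed regression, comparable to those of \citet{AT}.

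\appendix

\section{Proofs}\label{app}

\subsection{A guide to the proofs}

Appendices~\ref{app:ident} and~\ref{app:reg} prove Theorem~\ref{thm:main} in full. They use uniqueness of Fourier transforms, the identity theorem for entire functions, the Prokhorov, portmanteau and Arzel\`a--Ascoli theorems, and the lemmas of Scheff\'e and Fatou. No result from the papers cited above is invoked. The last two subsections concern only the additional theorems.

\subsection{Proofs for Section~\ref{sec:model}}\label{app:ident}

\subsubsection{Proof of Lemma~\ref{lem:match}}

The common sum has support $\bigcup_kS_k=\bigcup_\ell\wt S_\ell$. No $\wt S_\ell$ is wide enough to meet two of the $S_k$, so each lies inside exactly one of them. Every $S_k$ is nonempty and so contains some $\wt S_\ell$. As there are $K$ sets of each kind, it contains exactly one. Restricting the common sum to $S_k$ gives $\nu_k=\wt\nu_\ell$. \qed

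\subsubsection{Proof of Theorem~\ref{thm:ident}}

\textbf{Step 1: Removing the Gaussian.}
Fix $t$. By \eqref{eq:psi} and Fourier uniqueness in $s$, we have $\F f(t)\F V_x(t)=\F\wt f(t)\F\wt V_x(t)$ for almost every $x$, and then for every $x$ by continuity. Cancelling $e^{-\sigma^2t^2/2}$ and letting $t$ vary gives
\begin{align}\label{eq:conv}
G*V_x=\wt G*\wt V_x\qquad\text{for all }x\in[a,b].
\end{align}

\noindent\textbf{Step 2: The weights and the error density.}
This step uses only (M1)--(M3), which both parameters satisfy, so within it we may assume $D(G)\ge D(\wt G)$. Let $x_0$ be a point of separation for $\vt$. At $x_0$, the two sides of \eqref{eq:conv} are the sums of the measures
\[
\nu_k=\lambda_k\,G*\delta_{m_k(x_0)}\qquad\text{and}\qquad\wt\nu_k=\wt\lambda_k\,\wt G*\delta_{\wt m_k(x_0)} .
\]
The supports of the $\nu_k$ are at mutual distance at least $\Delta_m(x_0)-D(G)>D(G)\ge D(\wt G)$. By Lemma~\ref{lem:match} the two lists agree up to order. Their total masses are strictly increasing, so $\nu_k=\wt\nu_k$ for each $k$. Thus $\lambda=\wt\lambda$, and $\wt G$ is a translate of $G$. Both have mean zero, so $G=\wt G$.

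\medskip
\noindent\textbf{Step 3: The regression functions.}
Since $\F G\ne0$ near the origin, \eqref{eq:conv} now gives $\F V_x=\F\wt V_x$ there. Both are entire functions, so $V_x=\wt V_x$. If $\Delta_m(x)>0$, this measure has $K$ atoms, so the points $\wt m_k(x)$ are distinct as well. Then $m_k(x)$ and $\wt m_k(x)$ are both its unique atom of mass $\lambda_k$. Hence $m=\wt m$ almost everywhere, and everywhere by continuity. \qed

\subsection{Proofs for Section~\ref{sec:reg}}\label{app:reg}

\subsubsection{Proof of Lemma~\ref{lem:compact}}

By the Prokhorov and Arzel\`a--Ascoli theorems, any sequence in $\Theta_B$ has a subsequence along which $G^{(n)}\to G$ weakly, $\lambda^{(n)}\to\lambda$, and $m^{(n)}\to m$ uniformly. The densities $\varphi_\sigma*G^{(n)}$ converge to $\varphi_\sigma*G$ pointwise, and hence in $L^1$ by Scheff\'e's lemma. So the convergence holds in $\rho$.

The limit clearly satisfies (M1), (M2), (i) and (ii), and $\Delta_{m^{(n)}}\to\Delta_m$ uniformly. An open set of positive $G$-measure has positive $G^{(n)}$-measure for all large $n$, so
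\begin{align}\label{eq:supp}
\dist(u,\supp G^{(n)})\to0\qquad\text{for each }u\in\supp G .
\end{align}
Therefore $D(G)\le\liminf_n D(G^{(n)})$, which gives (iii) and (M3). If the sequence satisfies (iv), so does the limit, since by Fatou's lemma
\[
\Leb\{\Delta_m<r\}\le\liminf_n\Leb\{\Delta_{m^{(n)}}<r\}\le\omega(r).
\]
Finally, \eqref{eq:psi} gives $|\psi_\vt(s,t)-\psi_{\wt\vt}(s,t)|\le(1+K+|t|)\,\rho(\vt,\wt\vt)$, which proves continuity. \qed

\subsubsection{Proof of Theorem~\ref{thm:main}}

Fix $\varepsilon>0$. By Lemma~\ref{lem:compact}, the function $\|\psi_\vt-\psi_{\wt\vt}\|$ is continuous on the compact set
\[
\big\{(\vt,\wt\vt)\in\Theta_{B,\omega}\times\Theta_B:\ \rho(\vt,\wt\vt)\ge\varepsilon\big\}.
\]
It has no zero there. Indeed, at a zero the continuous functions $\psi_\vt$ and $\psi_{\wt\vt}$ would coincide, while (iv) and (C5) give $\Leb\{\Delta_m=0\}=0$, so Theorem~\ref{thm:ident} would force $\vt=\wt\vt$. Hence there is $\delta>0$ such that
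\begin{align}\label{eq:gap}
\rho(\vt,\wt\vt)\ge\varepsilon\quad\Longrightarrow\quad\|\psi_\vt-\psi_{\wt\vt}\|\ge\delta
\qquad(\vt\in\Theta_{B,\omega},\ \wt\vt\in\Theta_B).
\end{align}

Let $\vt\in\mathcal U$ be the true parameter. For each $(s,t)$, the value $\wh\psi_n(s,t)$ is an average of $n$ independent variables with modulus one and mean $\psi_\vt(s,t)$. Integrating its variance against $\gamma$ gives
\begin{align}\label{eq:var}
\E_\vt\|\wh\psi_n-\psi_\vt\|^2\le1/n .
\end{align}
By \eqref{eq:est} and the choice of $N_n$,
\[
\|\psi_{\wh\vt_n}-\psi_\vt\|\le\|\psi_{\wh\vt_n}-\wh\psi_n\|+\|\wh\psi_n-\psi_\vt\|\le2\|\wh\psi_n-\psi_\vt\|+n^{-1/2},
\]
and the right side has expectation at most $3n^{-1/2}$. By \eqref{eq:gap} and Markov's inequality,
\[
\pr_\vt\big(\rho(\wh\vt_n,\vt)>\varepsilon\big)\le\pr_\vt\big(\|\psi_{\wh\vt_n}-\psi_\vt\|\ge\delta\big)\le\frac{3}{\delta\sqrt n}.
\]
Since $\delta$ does not depend on $\vt$ or $n$, the theorem follows. \qed

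\subsection{Proofs for Section~\ref{sec:mix}}

\subsubsection{Proof of Theorem~\ref{thm:mix}}

For some $B$, the family $\mathscr U$ lies in the set $\Xi$ of parameters satisfying
\begin{gather*}
\supp G_k\subset[-B,B],\qquad\lambda_k\ge1/B,\qquad-B\le\mu_1\le\dots\le\mu_K\le B,\\
\dist(S_j,S_k)\ge D(G_\ell)+1/B\qquad\text{for all }j\ne k\text{ and all }\ell .
\end{gather*}
Let $\rho$ now be the loss in Theorem~\ref{thm:mix}. As in Lemma~\ref{lem:compact}, any sequence in $\Xi$ has a subsequence along which the $G_k$ converge weakly and the $\lambda_k$ and $\mu_k$ converge, and this implies convergence in $\rho$. By \eqref{eq:supp},
\[
\dist(S_j,S_k)\ge\limsup_n\dist(S_j^{(n)},S_k^{(n)}),\qquad D(G_\ell)\le\liminf_nD(G_\ell^{(n)}).
\]
So the limit lies in $\Xi$, and $\Xi$ is compact. The characteristic function $\psi_\vt(t)=\sum_k\lambda_ke^{it\mu_k}\F f_k(t)$ satisfies the same continuity bound as before.

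If two members of $\Xi$ have the same characteristic function, cancelling the Gaussian factor gives $\sum_k\lambda_kG_k*\delta_{\mu_k}=\sum_k\wt\lambda_k\wt G_k*\delta_{\wt\mu_k}$. By symmetry assume $\max_\ell D(G_\ell)\ge\max_\ell D(\wt G_\ell)$. Then Lemma~\ref{lem:match} matches the summands. Their normalized means $\mu_k$ and $\wt\mu_k$ are strictly increasing by \eqref{eq:means}, so the matching is the identity and the two parameters are equal.

Thus \eqref{eq:gap} holds on $\Xi\times\Xi$, with $\gamma$ the standard Gaussian measure on $\R$. Define the estimator by \eqref{eq:est}, using a net in $\Xi$ and $\wh\psi_n(t)=n^{-1}\sum_je^{itY_j}$. The second paragraph of the proof of Theorem~\ref{thm:main} applies without change. \qed

\subsection{Proofs for Section~\ref{sec:gen}}

\subsubsection{Proof of Theorem~\ref{thm:adapt}}

Give $\Theta_B^+$ the topology of weak convergence of $Q$ and $G$, convergence of $\sigma$ and $\lambda$, and uniform convergence of $m$. The set $\mathcal Q_B$ is weakly closed, being defined by the inequalities $\int h\,dQ\ge B^{-1}\int_a^b h\,dx$ for continuous $h\ge0$. Together with the proof of Lemma~\ref{lem:compact}, this shows that $\Theta_B^+$ and $\Theta_{B,\omega}^+$ are compact. Along a convergent sequence the error densities converge pointwise, and hence in $L^1$, so $\rho$ is continuous. Also $\F V_x(t)$ converges uniformly in $x$ for each $t$, so $\psi_\vt$ converges pointwise, and in $L^2(\gamma)$ by bounded convergence. In particular the lists $N_{n,B}$ exist.

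Suppose that $\psi_\vt=\psi_{\wt\vt}$, where $\vt\in\Theta_{B,\omega}^+$ and $\wt\vt\in\Theta_B^+$. Setting $t=0$ gives $Q=\wt Q$. Since $Q$ has support $[a,b]$, the argument of Step~1 in the proof of Theorem~\ref{thm:ident} gives
\[
\varphi_\sigma*G*V_x=\varphi_{\wt\sigma}*\wt G*\wt V_x\qquad\text{for all }x .
\]
If $\sigma<\wt\sigma$, then $G*V_x=\varphi_\tau*\wt G*\wt V_x$ with $\tau^2=\wt\sigma^2-\sigma^2$. This is impossible, because the left side has compact support and the right side does not. By symmetry $\sigma=\wt\sigma$. Thus \eqref{eq:conv} holds, and Steps~2 and~3 give $\vt=\wt\vt$. By compactness, \eqref{eq:gap} holds on $\Theta_{B,\omega}^+\times\Theta_B^+$ for some $\delta>0$.

Now let $\vt\in\Theta_{B,\omega}^+$ be the true parameter, and let $n\ge B$ satisfy $3n^{-1/4}<\delta$. By \eqref{eq:var}, the event $\|\wh\psi_n-\psi_\vt\|\le n^{-1/4}$ has probability at least $1-n^{-1/2}$. On this event some member of $N_{n,B}$ satisfies \eqref{eq:fit}, so the search stops within the first $B$ lists. Since $\Theta_1^+\subset\Theta_2^+\subset\cdots$, we get $\wh\vt_n^+\in\Theta_B^+$. Moreover $\|\psi_{\wh\vt_n^+}-\psi_\vt\|\le3n^{-1/4}<\delta$, so \eqref{eq:gap} gives $\rho(\wh\vt_n^+,\vt)<\varepsilon$. \qed

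\end{document}
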